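# A Short Proof of Consistency for a Nearest Neighbor Estimator of Conditional Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the fixed-$k$ nearest neighbor estimator of Póczos and Schneider for conditional Rényi-$\alpha$ information is asymptotically unbiased and $L_2$ consistent. The proof rests on an exact Beta law and a count of the summands that one observation can change. For $0\le\alpha\le 3/2$ it gives the theorems as published, without their continuity assumption. For every other $\alpha$ we show that the published statements are false when read literally, because marginal densities can vanish. There the same proof works under a moment condition, which holds whenever the marginals are also bounded away from zero.

## 1 Introduction

Conditional mutual information measures how much dependence remains between two random variables once a third is known. Its Rényi version is a function of a single integral $Q_3$, for which Póczos and Schneider [2012] proposed an estimator $\widehat Q_3$ built from four $k$th nearest neighbor distances. Their main results, Theorems 8 and 9, state that $\widehat Q_3$ is asymptotically unbiased for fixed $k>|1-\alpha|$ and $L_2$ consistent for fixed $k>2|1-\alpha|$.

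Their argument first finds Erlang limits for the rescaled volumes of the nearest neighbor balls. It then passes from weak convergence to convergence of moments with the help of a uniform version of the Lebesgue lemma. *Our aim* is a direct proof that needs neither step. The probability mass of a nearest neighbor ball has a known law at every sample size, and this gives the mean. After truncation, an observation influences only the summands located in one small ball, and this gives concentration. Beyond textbook measure theory, we quote only the Efron–Stein inequality.

The statement itself needs care. The published hypotheses bound the joint density from below, but this does not bound its marginals from below. We prove the theorems under those hypotheses for every $\alpha$ for which they are true in general, namely $0\le\alpha\le3/2$. If the lower bound is read as applying to the marginals too, we prove them for all $\alpha$. In both cases we keep the original thresholds on $k$ and allow the four subsamples to grow at unrelated rates.

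After reviewing earlier proofs in Section 2, we define the target in Section 3 and the estimator in Section 4. Section 5 states the theorems, and Section 5.1 contains their complete proof. Section 6 gives the counterexamples.

**Notation:** $\mathcal B(v,t)$ is the closed Euclidean ball with center $v$ and radius $t$, and $\mathcal V$ denotes volume. We write $\to_p$ for convergence in probability and $\|\cdot\|_r$ for the $L_r$ norm. The letter $C$ denotes positive constants that may change from line to line. They may depend on the density, on $k$ and on the exponents, but not on the sample size or the index sets.

## 2 Related work

The Erlang approach follows Leonenko et al. [2008] and Póczos and Schneider [2011]. We know of no proof for $\widehat Q_3$ other than the original one. We compare with its published outline; we have not seen the accompanying technical report, which may state the hypotheses differently.

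Other proofs exist for unconditional functionals. Penrose and Yukich [2011] treat Rényi entropy by combining moment bounds with the law of large numbers for stabilizing functionals of Penrose and Yukich [2003]. They also use convexity to bound the mass of a ball from below. Lemma 4 extends that bound to marginals.

The closest work in method is the analysis of the Kozachenko–Leonenko entropy estimator by Biau and Devroye [2015] and Devroye and Györfi [2022]. We borrow two ideas from it: writing the volume of a ball as its mass divided by its average density, and using the Efron–Stein inequality. Both also appear in Singh and Póczos [2016], and Ryu et al. [2022] apply the Efron–Stein inequality to truncated summands.

These papers do not treat $\widehat Q_3$. They control the average density through maximal functions or smoothness assumptions. They control the variance by bounding the number of points that share a nearest neighbor, which rests on a covering of space by cones. Our proof uses no maximal inequality, smoothness or cone covering. It also needs no Poisson approximation and no joint law of two summands.

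## 3 Conditional Mutual Information

Let $W=(X;Y;Z)$ have a density. For $w=(x;y;z)$ put
$$\pi_1w=w,\qquad \pi_2w=(x;z),\qquad \pi_3w=(y;z),\qquad \pi_4w=z .$$
Let $d_i$, $P_i$ and $p_i$ be the dimension, law and density of $\pi_iW$. Fix a real $\alpha\ne1$ and set
$$\gamma\doteq1-\alpha,\qquad (s_1,s_2,s_3,s_4)\doteq(\gamma,-\gamma,-\gamma,\gamma).$$

**Definition 1** (Conditional Rényi mutual information). *$I^R_\alpha(X,Y|Z)\doteq\frac1{\alpha-1}\log Q_3$, where*
$$Q_3\doteq\mathbb E f(W),\qquad f(w)\doteq\prod_{i=1}^4p_i(\pi_iw)^{-s_i}.$$

## 4 The Estimation Problem and the Estimator

We estimate $Q_3$ from independent copies $W_1,\dots,W_N$ of $W$. Fix an integer $k>|\gamma|$. Partition $\{1,\dots,N\}$ into deterministic index sets $\mathcal J_1,\dots,\mathcal J_4$ whose sizes all tend to infinity, and take $N$ so large that each size exceeds $k$.

Let $m_{i,n}\doteq|\mathcal J_i\setminus\{n\}|$. Let $\rho_{i,n}$ be the distance from $\pi_iW_n$ to its $k$th nearest neighbor among the points $\pi_iW_j$, $j\in\mathcal J_i\setminus\{n\}$, and put
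$$h_{i,n}\doteq m_{i,n}\,\mathcal V\big(\mathcal B(\pi_iW_n,\rho_{i,n})\big).$$
The estimator in Eq. (1) of Póczos and Schneider [2012] is
$$\widehat Q_3=\frac1N\sum_{n=1}^NT_n,\qquad T_n\doteq B^2\prod_{i=1}^4h_{i,n}^{s_i},\qquad B\doteq\frac{\Gamma(k)^2}{\Gamma(k+\gamma)\Gamma(k-\gamma)} .$$

## 5 Consistency Results

Throughout, the support $\mathcal M$ of $p_1$ is a finite union of bounded convex sets, and $1/C\le p_1\le C$ on $\mathcal M$. These are the published hypotheses with uniform continuity removed. Define
$$g(w)\doteq\begin{cases}p_Z(z)^{-(1-\alpha)},&\alpha<1,\\[2pt] \big(p_{X,Z}(x,z)\,p_{Y,Z}(y,z)\big)^{-(\alpha-1)},&\alpha>1.\end{cases}$$

**Theorem 2** (Asymptotic unbiasedness). *Let $k>|1-\alpha|$. Suppose that $0\le\alpha\le3/2$ or that $\mathbb Eg(W)<\infty$. Then $Q_3<\infty$ and $\mathbb E|\widehat Q_3-Q_3|\to0$. In particular, $\mathbb E\widehat Q_3\to Q_3$.*

**Theorem 3** ($L_2$ consistency). *Let $k>2|1-\alpha|$. Suppose that $0\le\alpha\le3/2$ or that $\mathbb E[g(W)^2]<\infty$. Then $\mathbb E[(\widehat Q_3-Q_3)^2]\to0$.*

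If the marginal densities are bounded away from zero on their supports, then $g(W)$ is bounded and both theorems apply for every $\alpha$.

### 5.1 Proof of Consistency

All limits as $N\to\infty$ are uniform in $n\le N$. Uniform integrability and boundedness in probability refer to families indexed by both $N$ and $n$.

Let $D$ be the diameter of $\mathcal M$, so that $0<\rho_{i,n}\le D$ almost surely. Define the average density over a ball, and the rescaled mass of the nearest neighbor ball, by
$$\bar p_i(v,t)\doteq\frac{P_i(\mathcal B(v,t))}{\mathcal V(\mathcal B(v,t))},\qquad U_{i,n}\doteq m_{i,n}\,P_i\big(\mathcal B(\pi_iW_n,\rho_{i,n})\big).$$
Writing $\bar p_{i,n}\doteq\bar p_i(\pi_iW_n,\rho_{i,n})$, we have the identity
$$h_{i,n}=U_{i,n}/\bar p_{i,n}.\tag{1}$$
We need one lemma for the denominator and one for the numerator.

**Lemma 4** (Average densities). *For almost every $v$ and all $0<t\le D$,*
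$$p_i(v)/C\le\bar p_i(v,t)\le C .$$

*Proof.* Each $p_i$ is bounded, because $p_1$ is bounded and has bounded support. This gives the upper bound.

Ignoring a null set, we may take the convex pieces $K$ of $\mathcal M$ to be compact and of positive volume. Let $\phi_K(v)$ be the $(d_1-d_i)$-dimensional volume of the fiber $K\cap\pi_i^{-1}(v)$; for $i=1$ this is the indicator of $K$. Then $p_i$ is within constant factors of $\sum_K\phi_K$.

Suppose $\phi_K(v)>0$ and put $\lambda=t/(2D)$. For $w\in K$, the map $u\mapsto(1-\lambda)u+\lambda w$ sends the fiber over $v$ into the fiber over $(1-\lambda)v+\lambda\pi_iw$, by convexity. Hence $\phi_K\ge2^{-d_1}\phi_K(v)$ on the set $(1-\lambda)v+\lambda\pi_iK$. This set lies in $\mathcal B(v,t)$ and has volume $\lambda^{d_i}\mathcal V(\pi_iK)$. So the average of $\phi_K$ over $\mathcal B(v,t)$ is at least $\phi_K(v)/C$. Sum over $K$. ∎

**Lemma 5** (Masses). *For each $n$, the five variables $W_n,U_{1,n},\dots,U_{4,n}$ are independent. For $s>-k$, the moments $\mathbb E[U_{i,n}^s]$ are bounded and tend to $\Gamma(k+s)/\Gamma(k)$.*

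*Proof.* Condition on $W_n=w$ and write $m=m_{i,n}$. The distances from $\pi_iw$ to the $m$ candidate neighbors are i.i.d. with the continuous distribution function $t\mapsto P_i(\mathcal B(\pi_iw,t))$. Thus $U_{i,n}/m$ is the $k$th smallest of $m$ independent uniform variables, and has the $\mathrm{Beta}(k,m+1-k)$ law whatever $w$ is. Since the index sets are disjoint, independence follows. The Beta integral gives
$$\mathbb E[U_{i,n}^s]=\frac{\Gamma(k+s)}{\Gamma(k)}\cdot\frac{m^s\,\Gamma(m+1)}{\Gamma(m+1+s)},$$
and the last fraction tends to $1$. ∎

By (1) and Lemma 4,
$$U_{i,n}/C\le h_{i,n}\le C\,U_{i,n}/p_i(\pi_iW_n).\tag{2}$$
Since $p_i(\pi_iW)>0$ almost surely, both $h_{i,n}$ and $1/h_{i,n}$ are bounded in probability. In particular $\rho_{i,n}\to_p0$, because $m_{i,n}\to\infty$. By the Lebesgue differentiation theorem,
$$\sup_{0<t\le\delta}\big|\bar p_i(\pi_iW,t)/p_i(\pi_iW)-1\big|\to0\quad\text{almost surely as }\delta\to0 .$$
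As $W_n$ has the law of $W$, it follows that
$$\bar p_{i,n}/p_i(\pi_iW_n)\to_p1.\tag{3}$$

The first two steps treat both theorems at once. In them we assume that $r\in\{1,2\}$, $k>r|\gamma|$ and $\mathbb E[g(W)^r]<\infty$.

**Step 1: the mean.** Put $A_n\doteq B^2\prod_iU_{i,n}^{s_i}$ and choose $q$ with $r<q<k/|\gamma|$. By Lemma 5, $A_n$ is independent of $W_n$, $\mathbb EA_n\to1$, and $\mathbb E[A_n^q]\le C$. By (2) and the bounds on the densities,
$$T_n\le C A_n\,g(W_n),\qquad f(W_n)\le Cg(W_n).$$
In particular $Q_3<\infty$. Products of independent uniformly integrable factors are uniformly integrable. Hence $T_n^r$ and $A_nf(W_n)$ are uniformly integrable.

By (1) and (3), the ratio of $T_n$ to $A_nf(W_n)$ tends to $1$ in probability. Their difference therefore tends to $0$ in probability, and so in $L_1$. Consequently
$$\mathbb ET_n=\mathbb EA_n\cdot\mathbb Ef(W)+o(1)\to Q_3,$$
and $\mathbb E\widehat Q_3\to Q_3$.

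**Step 2: concentration.** For $L\ge1$ let
$$T_{n,L}\doteq T_n\,\mathbf 1\{1/L\le h_{i,n}\le L\text{ for all }i\},\qquad S_L\doteq\frac1N\sum_{n=1}^NT_{n,L}.$$
As $L\to\infty$, the probability that the indicator vanishes tends to $0$ uniformly in $N$ and $n$. Uniform integrability of $T_n^r$ then gives
$$\varepsilon_L\doteq\sup_{N,n}\|T_n-T_{n,L}\|_r\to0 .$$
By the triangle inequality,
$$\|\widehat Q_3-\mathbb E\widehat Q_3\|_r\le2\varepsilon_L+\sqrt{\operatorname{Var}S_L}.\tag{4}$$

The Efron–Stein inequality [Efron and Stein, 1981, Steele, 1986] states that a square integrable function $S$ of independent variables $W_1,\dots,W_N$ satisfies
$$\operatorname{Var}S\le\frac12\sum_{j=1}^N\mathbb E\big[(S-S^{(j)})^2\big],$$
where $S^{(j)}$ is computed with $W_j$ replaced by an independent copy $W_j'$.

Let $j\in\mathcal J_i$ and $n\neq j$. The replacement can affect $T_{n,L}$ only through $h_{i,n}$. Whether $h_{i,n}\le L$, and its value if so, depends only on the candidate neighbors in the ball of volume $L/m_{i,n}\le2L/|\mathcal J_i|$ around $\pi_iW_n$. So $T_{n,L}$ is unchanged unless $\pi_iW_n$ lies in one of the two balls of volume $2L/|\mathcal J_i|$ centered at $\pi_iW_j$ and $\pi_iW_j'$.

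Given $W_j$ and $W_j'$, the number $\nu_j$ of such $n\ne j$ is binomial. Its mean is at most $CLN/|\mathcal J_i|$, because $p_i$ is bounded. Since $LN/|\mathcal J_i|\ge1$, we get $\mathbb E[(1+\nu_j)^2]\le C(LN/|\mathcal J_i|)^2$. At most $1+\nu_j$ summands change, and each lies in $[0,B^2L^{4|\gamma|}]$. Therefore
$$\operatorname{Var}S_L\le\frac{CL^{8|\gamma|}}{N^2}\sum_{j=1}^N\mathbb E[(1+\nu_j)^2]\le CL^{8|\gamma|+2}\sum_{i=1}^4\frac1{|\mathcal J_i|}.$$
Let $N\to\infty$ and then $L\to\infty$ in (4). With Step 1, this gives $\|\widehat Q_3-Q_3\|_r\to0$, which proves both theorems under their moment conditions.

**Step 3: the range $0\le\alpha\le3/2$.** In this range the positive exponents among $s_2,s_3,s_4$ sum to at most $1$. Hence
$$g(w)\le G(w)\doteq1+\sum_{i=2}^4\frac1{p_i(\pi_iw)} .$$
Moreover $\mathbb EG(W)=1+\sum_{i=2}^4\mathcal V(\{p_i>0\})<\infty$. Steps 1 and 2 with $r=1$ now complete the proof of Theorem 2, and give $\widehat Q_3\to_pQ_3$.

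For Theorem 3 it remains to bound a moment of $\widehat Q_3$ of order greater than $2$. Choose $2<q<k/|\gamma|$ and put
$$G_n\doteq\min\{G(W_n),N\},\qquad \bar G\doteq\frac1N\sum_nG_n,\qquad \tilde A_n\doteq\prod_i\big(1+U_{i,n}^{s_i}\big).$$
Since $\rho_{i,n}\le D$, we have $h_{i,n}\le CN$. Together with (2), this gives $h_{i,n}\le C\max(1,U_{i,n})\,G_n$. Use this bound for the indices $i\ge2$ with $s_i>0$, and (2) for the others. The result is $T_n\le CG_n\tilde A_n$, so Hölder's inequality yields
$$\widehat Q_3\le C\,\bar G^{\,1-1/q}\Big(\frac1N\sum_nG_n\tilde A_n^q\Big)^{1/q}.$$

The last factor is bounded in $L_q$, because $\mathbb E[G_n\tilde A_n^q]=\mathbb EG_n\cdot\mathbb E[\tilde A_n^q]\le C$ by Lemma 5. The variables $G_n/N$ are i.i.d. with values in $[0,1]$, where $e^u\le1+2u$. Thus
$$\mathbb Ee^{\bar G}\le\big(1+2\,\mathbb EG(W)/N\big)^N\le C,$$
and every moment of $\bar G$ is bounded. By Hölder's inequality again, $\widehat Q_3$ is bounded in $L_{q'}$ for each $q'\in(2,q)$. This proves Theorem 3. ∎

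## 6 Counterexamples

This section is not needed for the proof above. It shows that an extra hypothesis is unavoidable when $\alpha\notin[0,3/2]$.

**Proposition 6** (Necessity). *Let $k>|1-\alpha|$ and $\mathbb Eg(W)=\infty$. Then there are index sets, all with sizes tending to infinity, for which $\mathbb E\widehat Q_3\to\infty$.*

*Proof.* Let $I$ consist of the two indices with $s_i>0$, and put
$$T_n^+\doteq\prod_{i\in I}h_{i,n}^{|\gamma|},\qquad A_n^+\doteq\prod_{i\in I}U_{i,n}^{|\gamma|}.$$
Consider any sequence of partitions with $|\mathcal J_i|\ge N/3$ for $i\in I$. For these $i$, Lemma 5 and (3) hold regardless of the other two index sets. For fixed $R>0$, the argument of Step 1 gives
$$\mathbb ET_n^+\ge\mathbb E\Big[A_n^+\min\Big(R,\prod_{i\in I}\bar p_{i,n}^{\,-|\gamma|}\Big)\Big]=\mathbb EA_n^+\cdot\mathbb E\min\Big(R,\prod_{i\in I}p_i(\pi_iW)^{-|\gamma|}\Big)+o(1).$$
Here $\mathbb EA_n^+$ has a positive limit, and the last product is at least $g(W)/C$. Since $R$ is arbitrary, the minimum $a_N$ of $\mathbb ET_n^+$ over all $n$ and all such partitions tends to infinity.

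Give the other two index sets a common size $\ell_N\to\infty$, with $\ell_N=o(N)$ and $\ell_N^{2|\gamma|}=o(a_N)$. Split the remaining indices as evenly as possible. For $i\notin I$ we have $h_{i,n}\le C\ell_N$, so
$$\mathbb E\widehat Q_3\ge a_N/(C\ell_N^{2|\gamma|})\to\infty. \qquad ∎$$

Both examples below are uniform distributions on convex polytopes, so they satisfy all the published hypotheses.

**Example 7** ($\alpha<0$ or $\alpha>2$). Let
$$\mathcal M=\{0\le z\le1,\ x\in[0,z]^d,\ y\in[0,1]\}.$$
On $\mathcal M$ we have $p_1=p_2=d+1$ and $p_3=p_4=(d+1)z^d$, so $Q_3=1$. However, $\mathbb Eg(W)$ is a positive multiple of $\int_0^1z^{d-d|\gamma|}\,\mathrm dz$. This is infinite once $d(|\gamma|-1)\ge1$.

**Example 8** ($3/2<\alpha\le2$). Let
$$\mathcal M=\{0\le z\le1,\ x\in[0,1]^d,\ y-x\in[0,z]^d\}.$$
On $\mathcal M$ we have $p_1=d+1$ and $p_3\le p_2=p_4=(d+1)z^d$. Then $f=(p_1/p_3)^{\alpha-1}\le CG$, so $Q_3<\infty$. However, $\mathbb Eg(W)\ge C^{-1}\int_0^1z^{d-2d(\alpha-1)}\,\mathrm dz$. This is infinite once $d(2\alpha-3)\ge1$.

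By Proposition 6, for every $\alpha\notin[0,3/2]$ and every $k>|1-\alpha|$ we can thus have $Q_3<\infty$ and $\mathbb E\widehat Q_3\to\infty$. Both published conclusions then fail.

Balanced index sets would not rescue the $L_2$ statement for all $\alpha$. For the polytope of Example 8 with $d=1$ and $\alpha\ge3$, we have $Q_3\ge\int_0^12z^{2-\alpha}\,\mathrm dz=\infty$.

## 7 Discussion and Conclusion

The consistency of $\widehat Q_3$ follows from the identity (1) and a binomial count. If the marginals are assumed to be bounded away from zero, Steps 1 and 2 finish the proof for every $\alpha$. If only the joint density is, Step 3 covers $0\le\alpha\le3/2$, and no larger range is valid in all dimensions.

When $Q_3<\infty$, Theorem 2 and Proposition 6 show that asymptotic unbiasedness holds for all admissible index sets exactly when $\mathbb Eg(W)<\infty$. For $L_2$ consistency outside $[0,3/2]$, we have shown that $\mathbb Eg(W)<\infty$ is necessary and that $\mathbb E[g(W)^2]<\infty$ is sufficient. We have not determined the exact condition there, and we do not address convergence rates or overlapping index sets.
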